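# Sharp mixing times for Bayesian learning of high-dimensional DAG equivalence classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chang (2023) proved that RW-GES, a random walk Metropolis–Hastings sampler on equivalence classes of sparse Gaussian DAGs, mixes in polynomial time. For bounded degrees their argument gives $O(np^3)$ steps, and in general they need every minimal I-map to have degree $O(\sqrt{\log p})$. We improve both the rate and the assumptions for the same sampler. Under their hypotheses, with bounded degrees and a bounded prior exponent, the mixing time has exact order $p^2\log p$. For growing degrees, we prove rapid mixing whenever the maximum in-degree $k$ of the minimal I-maps is $O(\log p)$. This range cannot be extended: on an explicit family of models the mixing time lies between $2^kp^2/6$ and $O(k^42^kp^2\log p)$. When the minimal I-maps have bounded degree, we also prove rapid mixing without any beta-min condition. The main tool is an entropy bound for reversible chains that uses only the moves which raise the posterior.

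*Keywords:* entropy contraction; greedy equivalence search; Markov equivalence; mixing time; random walk Metropolis–Hastings.

## 1 Introduction

### 1.1 Sampling equivalence classes

Suppose we observe $n$ independent copies of a $p$-variate normal vector whose conditional independences are exactly those encoded by a directed acyclic graph (DAG) $G^*$. The distribution determines $G^*$ only up to Markov equivalence. A Bayesian analysis therefore leads to a posterior $\pi$ on equivalence classes, which is usually explored by a Markov chain that changes one or two edges at a time. We ask how many steps such a chain needs when $p$ may be much larger than $n$.

### 1.2 Existing mixing time results

Yang, Wainwright and Jordan (2016) proved rapid mixing for Bayesian variable selection. Zhou and Chang (2023), henceforth ZC, extended the theory to structure learning. Their RW-GES sampler combines swap moves with the moves of greedy equivalence search (Chickering, 2002).

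Let $d$ and $d_{\rm out}$ be the in-degree and out-degree bounds of the search space, and let $d^*$ be the largest total degree in any minimal I-map of $G^*$. The main result of ZC, their Theorem 6, assumes a strong beta-min condition, an edge penalty of order at least $d\log p$, and

$$d^*\le d,\qquad d^*d+1\le d_{\rm out},\qquad d+d_{\rm out}\le t_0\log_2p. \tag{1}$$

It concludes that, with high probability,

$$T_{\rm mix}=O\{t_0\,p^{t_0+2}(\log p)\log(4/\pi_{\min})\}, \tag{2}$$

where $\pi_{\min}$ is the smallest posterior probability. The last factor is at least of order $p$, because the space has at least $2^{\lfloor p/2\rfloor}$ states. ZC's estimate for it has order $np$.

Later general bounds cover multiple-try samplers (Chang et al., 2022) and informed samplers and warm starts (Chang and Zhou, 2024). Their worst-case bounds for random walk proposals are still linear in $\log(1/\pi_{\min})$. To our knowledge, (2) is the best published guarantee for RW-GES.

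### 1.3 Overview of the paper

Section 2 gives a general mixing time bound that depends on $\pi_{\min}$ only through $\log\log(1/\pi_{\min})$. Section 3 counts the neighbors of an equivalence class and its improving moves. It also shows that $d^*+1$ equals the size of the largest connected component of $G^*$, so (1) permits only components with $O(\sqrt{\log p})$ nodes. Section 4 verifies the required property of the score, in many cases with a penalty of order $\log p$.

Section 5 contains three improvements of ZC's theorem.

1. **The degree range.** Rapid mixing holds when the minimal I-maps have *in-degree* $O(\log p)$, with no out-degree constraint and with $d$ as large as a multiple of $n/\log p$ (Theorem 3). The logarithmic range is optimal (Example 1).
2. **The rate.** Under exactly the hypotheses of ZC, the factor $\log(4/\pi_{\min})$ can be removed (Theorem 4). For bounded degrees and prior exponent, the resulting order $p^2\log p$ is sharp for every true DAG (Corollary 1).
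3. **The signal strength.** For bounded $d^*$, rapid mixing needs no beta-min condition (Theorem 6).

Section 6 discusses what remains open. Proofs are in the supplement.

## 2 An entropy bound for model selection problems

### 2.1 Setup

Let $P$ be an irreducible, aperiodic transition matrix on a finite set $\Theta$ with at least two elements, reversible with respect to $\pi$. Define

$$T_{\rm mix}=\min\Big\{s:\max_x\|P^s(x,\cdot)-\pi\|_{\rm TV}\le1/4\Big\}.$$

Fix $x^*\in\Theta$. We call $\Delta(x,y)=\log\{\pi(y)/\pi(x)\}$ the *gain* of a move from $x$ to $y$, and $\Phi(x)=\Delta(x,x^*)$ the *deficit* of $x$.

### 2.2 From improving moves to mixing times

**Condition 1.** There are a matrix $Q$ with $0\le Q\le P$ entrywise and constants $M\ge q>0$, $\rho>0$ and $\tau\ge L+1$, where $L=\log(8M/q)$, such that:

(i) $\sum_yQ(x,y)\ge q$ for all $x\ne x^*$, and $\sum_xQ(x,y)\le M$ for all $y$;

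(ii) $\Delta(x,y)\ge\tau$ whenever $Q(x,y)>0$;

(iii) $D(x):=\sum_yQ(x,y)\{\Delta(x,y)-L\}\ge\rho\,\Phi(x)$ for all $x$.

**Theorem 1.** *Parts (i) and (ii) of Condition 1 imply $1-\pi(x^*)\le Me^{-\tau}/q$. If part (iii) also holds, then*

$$T_{\rm mix}\le1+\frac4\rho\log\Big(8\log\frac1{\pi_{\min}}\Big).$$

*Proof.* See Supplement A. ∎

**Remark 1.** Condition 1 places no restriction on transitions outside the support of $Q$. This matters for RW-GES. A redundant edge can typically be swapped in about $p$ nearly neutral ways but deleted in only a few, so the expected deficit need not decrease.

**Remark 2.** Entropy decay is the classical route to bounds involving $\log\log(1/\pi_{\min})$ (Miclo, 1997; Bobkov and Tetali, 2006). Part (iii) resembles multiplicative drift (Doerr, Johannsen and Winzen, 2012). It is also a discrete analogue of the Polyak–Łojasiewicz inequality, which Chewi and Stromme (2024) relate to log-Sobolev constants on Euclidean spaces.

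## 3 The RW-GES sampler and its improving moves

### 3.1 Notation and minimal I-maps

Let $p\ge3$ and $[p]=\{1,\dots,p\}$. For a DAG $G$, write ${\rm Pa}_j(G)$ for the parents of node $j$ and $G[C]$ for the subgraph induced by $C$. Markov equivalence is denoted by $\sim$. We say $G$ is an I-map of $G'$ if every conditional independence encoded by $G$ is encoded by $G'$.

The $n\times p$ data matrix $X$ has i.i.d. $N_p(0,\Sigma^*)$ rows, and this distribution is Markov and faithful to $G^*$. For $A\subseteq[p]\setminus\{j\}$, let $\beta^{j,A}$ be the vector of population regression coefficients of variable $j$ on the variables in $A$. Let $T(j,A)$ be its support.

Given an ordering $\sigma$, the minimal I-map $G^*_\sigma$ gives node $j$ the parent set $T(j,A)$, where $A$ is the set of predecessors of $j$. Define

$$k=\max_{j,A}|T(j,A)|,\qquad \beta_{\min}=\min_{j,A}\ \min_{i\in T(j,A)}|\beta^{j,A}_i|,$$

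with $\min\emptyset=\infty$. Thus $k$ is the largest in-degree, and $d^*$ the largest total degree, among the graphs $G^*_\sigma$.

A *component* always means the node set of a connected component of $G^*$. Let $C(j)$ be the component containing $j$, and let $m$ be the largest component size. Different components are independent, so $T(j,A)\subseteq C(j)$.

**Lemma 1.** $k\le d^*=m-1$.

*Proof.* See Supplement B.2. ∎

The gap between $k$ and $d^*$ can be large. For a union of directed paths, $k\le2$ whatever their lengths.

### 3.2 Search space, posterior and sampler

Fix $d,d_{\rm out}\in[p]$. Let $\Theta$ be the set of equivalence classes having a member with in-degrees at most $d$ and out-degrees at most $d_{\rm out}$. The choice $d_{\rm out}=p$ removes the second constraint. The class $x^*$ of $G^*$ belongs to $\Theta$ if $d\ge k$ and $d_{\rm out}\ge d^*$.

We use ZC's empirical Bayes posterior, with hyperparameters $\alpha\in(0,1)$, $c_1,\gamma>0$ and $c_2,\kappa\ge0$. Put

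$$a=(\alpha n+\kappa)/2,\qquad \lambda=\log\big(c_1p^{c_2}\sqrt{1+\alpha/\gamma}\big).$$

We assume that the edge penalty $\lambda$ is positive. Let $n\,r_j(S)$ be the residual sum of squares from regressing column $X_j$ on the columns $X_S$. The score is

$$\psi(G)=\sum_j\psi_j({\rm Pa}_j(G)),\qquad \psi_j(S)=-\lambda|S|-a\log r_j(S).$$

It is constant on equivalence classes (ZC, Lemma 3), and the posterior is $\pi(x)\propto e^{\psi(x)}$ on $\Theta$. Adding an edge lowers the score by at most $\lambda$.

A *move* from a class $x$ picks a member $G\in x$ and changes one parent set $S={\rm Pa}_j(G)$ to a set $S'$ by adding, deleting or swapping one element. The result must be acyclic. We call $j$ the *head* of the move and $(j,S,S')$ its *label*.

Let $\mathcal N(x)$ be the set of classes reached by one move, and let $N(x)=|\mathcal N(x)|$. This neighborhood relation is symmetric. RW-GES proposes uniformly from $\mathcal N(x)$ and rejects proposals outside $\Theta$. As in ZC, we study its lazy version,

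$$P(x,y)=\frac12\min\Big\{\frac1{N(x)},\frac{e^{\Delta(x,y)}}{N(y)}\Big\},\qquad y\in\mathcal N(x)\cap\Theta. \tag{3}$$

The chain is irreducible because deletions connect every state to the empty graph.

### 3.3 Neighborhood sizes

A *family* of $x$ is a pair $(j,{\rm Pa}_j(G))$ with $G\in x$. Let $b(x)$ be the number of families $(j,S)$ with $|S|>k$.

**Lemma 2.** *For every $x\in\Theta$:*

*(i) The class produced by a move from $x$ depends only on its label, and at most two labels produce the same class.*

*(ii) $\binom p2\le N(x)\le\bar N:=(d+1)^22^dp^2$.*

*(iii) $N(x)\le(d+1)\,p\,2^k\{(k+1)p+2b(x)\}$.*

*Proof.* See Supplement B.3. ∎

Part (ii) removes the factor $2^{d_{\rm out}}$ from Lemma 1 of ZC. Part (iii) says that a neighborhood can be much larger than $2^kp^2$ only if many parent sets are too large to be correct.

### 3.4 Counting improving moves

**Condition 2.** We have $k\le d$, and there are constants $\tau,K>0$ with the following property. Let $S\subseteq A\subseteq[p]\setminus\{j\}$ satisfy $|S|\le d$ and $S\ne T:=T(j,A)$. Then one addition, deletion or swap turns $S$ into a set $S'\subseteq S\cup T$ with $|S'|\le d$ such that:

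(i) $\psi_j(S')-\psi_j(S)\ge\tau$, and $T\subseteq S'$ if $T\subseteq S$;

(ii) $K\{\psi_j(S')-\psi_j(S)\}\ge\psi_j(T)-\psi_j(S)$.

Part (i) is the property on which ZC build their canonical paths. Part (ii) asks the move to recover a definite fraction of the score missing at node $j$.

Let $\mathcal N^+(x)=\{y\in\mathcal N(x)\cap\Theta:\Delta(x,y)\ge\tau\}$. For each $x\in\Theta$, fix a member $G_x$ satisfying both degree constraints. Call a component $C$ *correct* if no edge of $G_x$ points into $C$ from outside and $G_x[C]\sim G^*[C]$. Let $w(x)$ be the number of incorrect components, so $w(x)\ge1$ for $x\ne x^*$.

**Lemma 3.** *Assume Condition 2(i) and $d_{\rm out}\ge d^*$. For every $x\in\Theta$:*

*(i) $|\mathcal N^+(x)|\ge w(x)/(2d+2)$.*

*(ii) If $d_{\rm out}=p$, then $|\mathcal N^+(x)|\ge b(x)/2$.*

*(iii) If $d_{\rm out}=p$ and Condition 2 holds in full, then*

$$\sum_{y\in\mathcal N^+(x)}\Delta(x,y)\ge\frac{\Phi(x)}{2m(K+k\lambda/\tau)}.$$

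*Proof.* See Supplement B.4. ∎

## 4 High-dimensional properties of the score

### 4.1 Assumptions

Define

$$\lambda_0=\min\{d\log p,\ \log p+d+d^*\},$$

and note that $\lambda_0\ge\max\{d,\log p\}$. Our assumptions are non-asymptotic.

- **(B1)** The condition number of $\Sigma^*$ is at most $\nu/4$.
- **(B2)** $n\ge800\,d\log p$.
- **(B3)** $\kappa\le n$ and $400\nu^3\lambda_0\le\lambda\le n$.
- **(B4)** $d\ge\min\{d^*,\,9\nu^3k\}$.
- **(B5)** $\beta_{\min}^2\ge16\nu^2\lambda/(\alpha n)$.

Assumption (B5) is the strong beta-min condition. We have not optimized the constants.

**Remark 3.** Suppose $\nu$ and $\alpha$ are fixed and $d,d^*=O(\log p)$. Then (B3) permits a constant exponent $c_2$, and (B5) becomes $\beta_{\min}^2\gtrsim(\log p)/n$. ZC require $c_2\gtrsim d$ and $\beta^2_{\min}\gtrsim d(\log p)/n$. They also require both $d\ge d^*$ and a bound of the form $d\gtrsim k$, whereas (B4) needs only one of these.

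### 4.2 Verification of Condition 2

**Theorem 2.** *Assume (B1)–(B3). With probability at least $1-2p^{-2}$, the following hold simultaneously.*

*(i) $|\psi_j(S)-\psi_j(S')|\le\Lambda:=2dn\log\nu$ whenever $|S|,|S'|\le d$.*

*(ii) If $|S|\le d$ and $S\not\subseteq C(j)$, then deleting some element of $S\setminus C(j)$ raises $\psi_j$ by at least $\lambda/2$.*

*(iii) If (B4) and (B5) also hold, then Condition 2 holds with $\tau=\lambda/2$ and $K=3\nu^3d$.*

*Proof.* See Supplement C. ∎

### 4.3 The setting of Zhou and Chang

Our numerical constants differ from those of ZC, so we also treat their hypotheses unchanged. The *ZC setting* is the asymptotic regime with $p=p(n)\to\infty$ in which (1) and the following hold, for fixed $\delta_0,t_0>0$, $t>t_0+3$ and $C_\beta\ge8t/3$.

- The eigenvalues of $\Sigma^*$ lie in $[\underline\nu/(1-\delta_0)^2,\ \overline\nu/(1+\delta_0)^2]$, where $\underline\nu>0$.
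- $d\log p=o(n)$ and $\{4\overline\nu^2\underline\nu^{-4}(\overline\nu-\underline\nu)^2+1\}k\le d$.
- $\kappa\le n$, $\ 1\le c_1\sqrt{1+\alpha/\gamma}\le p$ and $c_2\ge(\alpha+1)(4d+6)+t$.
- $\beta_{\min}^2\ge5(C_\beta+4c_2)\overline\nu^2\log p/(\alpha\underline\nu^2n)$.

In this setting, Theorem 4(i) of ZC gives Condition 2(i) with $\tau=t\log p$, with probability at least $1-3/p$ for all large $n$.

## 5 Mixing time results for RW-GES

### 5.1 Upper bounds

Throughout, $C_0$ denotes an absolute constant.

**Theorem 3.** *Assume (B1)–(B5) and $d_{\rm out}\ge d^*$. With probability at least $1-2p^{-2}$, we have $\pi(x^*)\ge1-p^{-2}$ and the following bounds.*

*(i) If $d_{\rm out}=p$, then*

$$T_{\rm mix}\le C_0\,\nu^3md^3\,\min\{2^d,\ 2^kn/\lambda\}\;p^2\log(np).$$

*(ii) For any $d_{\rm out}\ge d^*$,*

$$T_{\rm mix}\le C_0(\log\nu)\,md^4\,2^d\,(n/\lambda)\,p^2\log(np).$$

*Proof.* See Supplement D.1. ∎

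**Remark 4.** The assumptions imply $\nu,d\le n$, and $m\le p$. Hence part (i) is polynomial in $(n,p)$ as soon as $k=O(\log p)$, with no further restriction on $d$ or $d^*$. If $\nu$ is bounded, $n$ is polynomial in $p$, $d=o(\log p)$ and $m=p^{o(1)}$, the bound is $p^{2+o(1)}$.

**Theorem 4.** *In the ZC setting, for all large $n$ and with probability at least $1-3/p$, we have $\pi(x^*)\ge1-p^{-1/2}$ and*

$$T_{\rm mix}\le C_1c_2d^4\,2^d\,3^{\binom m2}p^2\log(c_2p)\le C_1c_2d^4\,p^{t_0+2}\log(c_2p),$$

*where $C_1$ depends only on $t_0$.*

*Proof.* See Supplement D.2. ∎

When $c_2$ has order $d$, this replaces the factor $\log(4/\pi_{\min})$ in (2) by $O(d^5)$, which is at most polylogarithmic in $p$.

### 5.2 Lower bounds

**Theorem 5.** *Suppose $\pi(x^*)\ge3/4$.*

*(i) For every $G^*$,*

$$T_{\rm mix}\ge\frac{\binom p2\log(\sqrt p/8)}{(d+1)2^{d+d_{\rm out}+1}}.$$

*(ii) If $G^*$ is a disjoint union of at least six complete DAGs, each on $k+1$ nodes, then $T_{\rm mix}\ge2^kp^2/6$.*

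*Proof.* See Supplement D.3. ∎

**Corollary 1.** *In the ZC setting with $d$, $d_{\rm out}$ and $c_2$ bounded, $T_{\rm mix}\asymp p^2\log p$ with probability at least $1-3/p$ for all large $n$.*

*Proof.* By Lemma 1 and (1), $m\le d+1$. Combine Theorems 4 and 5(i). ∎

**Example 1.** Fix $\alpha$. Let $m\ge2$ divide $p$, with $p\ge6m$, and let $\Sigma^*$ be block diagonal with $m\times m$ blocks $I+m^{-1}\mathbf 1\mathbf 1^\top$. Its eigenvalues are $1$ and $2$, so we may take $\nu=8$.

Regressing one variable on $s$ others in its block gives coefficients all equal to $1/(m+s)$. Hence the distribution is faithful to a union of complete DAGs, $k=d^*=m-1$, and $\beta_{\min}\ge1/(2m)$. Take

$$d=k,\qquad d_{\rm out}=p,\qquad \kappa=0,\qquad \lambda=400\cdot8^3\lambda_0,\qquad n=\lceil4096\,m^2\lambda/\alpha\rceil.$$

Then (B1)–(B5) hold and $n=O\{k^2(k+\log p)\}$. By Theorems 3(i) and 5(ii), with probability at least $1-2p^{-2}$,

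$$2^kp^2/6\le T_{\rm mix}=O(k^42^kp^2\log p).$$

On this family, RW-GES is rapidly mixing if and only if $k=O(\log p)$.

### 5.3 Rapid mixing without a beta-min condition

Without (B5), the posterior may be multimodal and need not concentrate on $x^*$.

**Theorem 6.** *Assume (B1)–(B3) and $\min\{d,d_{\rm out}\}\ge d^*$. With probability at least $1-2p^{-2}$,*

$$T_{\rm mix}\le C_0(\log\nu)\,m^2d^3\,2^d\,(3e^\lambda)^{\binom m2}\,np^3.$$

*In particular, if $d^*$ is bounded and $\lambda=O(\log p)$, then RW-GES is rapidly mixing, however small the nonzero coefficients are.*

*Proof.* See Supplement D.4. ∎

**Remark 5.** Example 4 of ZC exhibits slow mixing on three nodes when the strong beta-min condition fails. That example takes $c_2=\sqrt n$, so it is consistent with Theorem 6.

## 6 Discussion

The strong beta-min condition remains restrictive, and we remove it only for bounded components. The exponent in Theorem 6 grows like $c_2m^2$, so that theorem gives no polynomial bound for a large connected DAG with weak long-range dependence.

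We also do not claim that the powers of $m$, $d$ and $\nu$ in Theorem 3 are optimal, or that its factors $n/\lambda$ are necessary. Finally, the lower bounds concern the uniform proposal in (3). Informed proposals can use fewer iterations at a higher cost per iteration. Since Theorem 1 applies to any reversible chain, it may also be useful for analyzing them.

# Supplementary material

## A Proof of Theorem 1

By parts (i) and (ii) of Condition 1,

$$q\{1-\pi(x^*)\}\le\sum_{x,y}\pi(x)Q(x,y)\le e^{-\tau}\sum_{x,y}\pi(y)Q(x,y)\le Me^{-\tau}.$$

This proves the first claim and gives $\pi(x^*)\ge7/8$. Every $x\ne x^*$ has a move of gain at least $\tau$. Thus $x^*$ maximizes $\pi$, and $\Phi(x)\ge\tau\ge3$ for $x\ne x^*$.

For a distribution $\mu$, write $H(\mu)={\rm KL}(\mu\,\|\,\pi)$ and $\mu'=\mu P$. Consider the probability measures $F(x,y)=\mu(x)P(x,y)$ and $F'(x,y)=\mu'(y)P(y,x)$. Reversibility gives

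$${\rm KL}(F\,\|\,F')=\sum_{x,y}F(x,y)\log\frac{\mu(x)\pi(y)}{\mu'(y)\pi(x)}=H(\mu)-H(\mu').$$

The variational inequality for relative entropy then shows that, for every function $f$ on $\Theta^2$,

$$H(\mu)-H(\mu')\ge E_Ff-\log E_{F'}e^f\ge E_Ff-E_{F'}(e^f-1).$$

Choose $f=\theta(\Delta-L)$, where $\theta=Q/P\in[0,1]$ entrywise and $0/0=0$. Then $E_Ff=E_\mu D$. By convexity, $e^f-1\le\theta e^{\Delta-L}$. Since $P(y,x)e^{\Delta(x,y)}=P(x,y)$,

$$E_{F'}(e^f-1)\le e^{-L}\sum_y\mu'(y)\sum_xQ(x,y)\le q/8.$$

Therefore

$$H(\mu)-H(\mu')\ge E_\mu D-q/8. \tag{A.1}$$

Now suppose $\|\mu-\pi\|_{\rm TV}>1/4$. This distance is at most $1-\min\{\mu(x^*),\pi(x^*)\}$, so $\mu(x^*)<3/4$. Hence $E_\mu D\ge q/4$ and $E_\mu\Phi\ge3/4$. Because $\log\mu(x)\le0$,

$$H(\mu)\le E_\mu\Phi-\log\pi(x^*)\le2E_\mu\Phi.$$

By (A.1) and Condition 1(iii),

$$H(\mu)-H(\mu')\ge\tfrac12E_\mu D\ge\tfrac\rho2E_\mu\Phi\ge\tfrac\rho4H(\mu).$$

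Total variation distance to $\pi$ is non-increasing in time. If it still exceeds $1/4$ at time $s$, the contraction has applied at every earlier step. Pinsker's inequality then gives $1/8<e^{-\rho s/4}\log(1/\pi_{\min})$, which proves the bound. ∎

## B Proofs for Section 3

### B.1 Preliminaries on Markov equivalence

An edge $i\to j$ is *covered* if ${\rm Pa}_j={\rm Pa}_i\cup\{i\}$. We use four known results.

**(G1)** Two DAGs are equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1991). In particular, equivalence passes to induced subgraphs.

**(G2)** Two DAGs are equivalent exactly when a sequence of covered edge reversals joins them (Chickering, 1995). A covered reversal exchanges two in-degrees, so the maximum in-degree is constant on a class.

**(G3)** If $G$ is an I-map of $G'$, then edge additions and covered reversals transform $G'$ into $G$ through a sequence of DAGs (Chickering, 2002, Theorem 4).

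**(G4)** The edges that occur with both orientations in a class form a chordal graph $G^\circ$. The members of the class are obtained by keeping all other edges and orienting $G^\circ$ acyclically so that, within $G^\circ$, every parent set is a clique (Andersson, Madigan and Perlman, 1997). Any ordering of any clique can begin a node ordering that produces such an orientation, by maximum cardinality search (Tarjan and Yannakakis, 1984).

### B.2 Proof of Lemma 1

Since $T(j,A)\subseteq C(j)$, we have $k\le d^*\le m-1$. The reverse inequality uses an induction modeled on the deletion–contraction property of connected matroids (Tutte, 1966).

Call a positive definite covariance matrix *connected* if the graph of its nonzero entries is connected. By faithfulness, the block of $\Sigma^*$ on each component is connected. It suffices to show that, for any connected $\Sigma$ and any index $u$, some ordering starts with $u$ and makes $u$ a parent of every other node in the minimal I-map.

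This is trivial in dimension one. Otherwise let $\Omega=\Sigma^{-1}$. Variable $u$ is correlated with another variable, so its conditional variance $1/\Omega_{uu}$ is less than $\Sigma_{uu}$. Since $\sum_v\Sigma_{uv}\Omega_{vu}=1$, some $v\ne u$ has both $\Sigma_{uv}\ne0$ and $\Omega_{uv}\ne0$.

If deleting $v$ leaves a connected matrix, order the remaining indices by induction and put $v$ last. Then $u$ is a parent of $v$ because $\Omega_{uv}\ne0$.

Otherwise, deleting $v$ leaves at least two connected pieces, each containing a neighbor of $v$. Consider the conditional covariance matrix with entries $\Sigma_{il}-\Sigma_{iv}\Sigma_{vl}/\Sigma_{vv}$. In its graph, any two neighbors of $v$ from different pieces are adjacent, so all neighbors of $v$ are connected to one another. An entry is unchanged if one of its indices is not a neighbor of $v$. Thus every other index remains connected to a nearest neighbor of $v$.

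The conditional covariance matrix is therefore connected. Order its indices by induction and insert $v$ immediately after $u$. Then $u$ is a parent of $v$ because $\Sigma_{uv}\ne0$, and of all later nodes by the induction hypothesis. ∎

### B.3 Proof of Lemma 2

*Part (i).* We use the characteristic imset of Studený, Hemmecke and Lindner (2010). For a set $W$ of two or three nodes, put

$$c_G(W)=\sum_{v\in W}\mathbf 1\{W\setminus\{v\}\subseteq{\rm Pa}_v(G)\}.$$

For pairs this indicates adjacency. For triples it indicates a triangle or a v-structure. By (G1), $G\sim G'$ exactly when $c_G=c_{G'}$. A move with label $(j,S,S')$ changes $c_G(W)$ by

$$\mathbf 1\{j\in W\}\big(\mathbf 1\{W\setminus\{j\}\subseteq S'\}-\mathbf 1\{W\setminus\{j\}\subseteq S\}\big),$$

which depends only on the label.

Conversely, the change on pairs identifies the modified edges and leaves at most two choices for the head. Given the head $j$ and a modified edge $\{i,j\}$, the set $S\cap S'$ consists of the nodes $v\notin\{i,j\}$ for which $c_G(\{i,j,v\})$ changes. This determines the label.

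*Part (ii).* Fix $G\in x$ and a topological ordering. Each pair of nodes can be disconnected, or connected consistently with the ordering. This gives $\binom p2$ distinct skeletons.

Let $O_j$ be the set of parents of $j$ common to all members of $x$. By (G4), the families are exactly the pairs $(j,O_j\cup(W\setminus\{j\}))$, where $W$ is a clique of $G^\circ$ containing $j$.

Let $Z_v$ be the set of parents of $v$ in $G$ along edges of $G^\circ$. The cliques with last node $v$ are the sets $\{v\}\cup Z$ with $Z\subseteq Z_v$. By (G2), $|Z_v|\le d$, so the number of families is

$$\sum_v\sum_{Z\subseteq Z_v}(|Z|+1)\le p(d+1)2^d. \tag{B.1}$$

Each family has at most $d$ parents and so belongs to at most $(d+1)p$ labels. Part (i) now gives $N(x)\le\bar N$.

*Part (iii).* If $|Z_v|\le k$, the inner sum in (B.1) is at most $(k+1)2^k$. Otherwise fix $Z'\subseteq Z_v$ of size $k+1$. The map $Z\mapsto Z\cup Z'$ is $2^{k+1}$-to-one, so the inner sum is at most

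$$2^{k+1}\sum_{Z'\subseteq Z\subseteq Z_v}(|Z|+1).$$

All families counted in this last sum have more than $k$ parents. Hence there are at most $(k+1)2^kp+2^{k+1}b(x)$ families in total. Multiplying by $(d+1)p$ finishes the proof. ∎

### B.4 Proof of Lemma 3

Write $G=G_x$ and let $\sigma$ be a topological ordering of $G$. Put $S_j={\rm Pa}_j(G)$, $T_j={\rm Pa}_j(G^*_\sigma)$ and $g_j=\psi_j(T_j)-\psi_j(S_j)$. For a DAG on a component $C$, the score $\psi$ means the sum of the local scores over $C$.

For each incorrect component $C$, we first construct a move with head in $C$ and gain $\Delta_C\ge\tau$.

*Case 1: $S_j\ne T_j$ for some $j\in C$.* Among these nodes choose one maximizing $g_j$. Apply Condition 2 with $A$ equal to its set of predecessors. The resulting graph respects $\sigma$ and is therefore acyclic.

*Case 2: $S_j=T_j$ for all $j\in C$.* No edge points into $C$ from outside, and $G[C]=G^*_\sigma[C]$ is an I-map of $G^*[C]$ that is not equivalent to it. The sequence in (G3) from $G^*[C]$ to $G[C]$ therefore contains an addition.

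Let the last addition be $G_2=G_1\cup\{l\to j\}$. Then $G_2\sim G[C]$, and $G_1$ is an I-map of $G^*[C]$. Node $l$ is not a descendant of $j$ in $G_1$, so variables $j$ and $l$ are independent given ${\rm Pa}_j(G_1)$. Thus $S={\rm Pa}_j(G_2)$ satisfies $T(j,S)\ne S$.

Since $C$ has no outside parents, covered reversals within $C$ are covered in the whole graph. Replacing $G[C]$ by $G_2$ therefore gives a member of $x$, and $|S|\le d$ by (G2). Condition 2(i) with $A=S$ supplies a deletion of gain at least $\tau$.

In both cases the in-degree constraint is preserved. If Condition 2(ii) holds, we also have

$$g_j\le K\Delta_C\quad\text{for all }j\in C. \tag{B.2}$$

*Part (i).* Let $Y$ be the set of nodes with a parent outside their component. For $j\in Y$ we have $T(j,S_j)\ne S_j$. Condition 2(i) with $A=S_j$ gives a deletion from $G$ of gain at least $\tau$, and the result stays in $\Theta$.

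At most $(d+1)|Y|$ components meet an edge joining two components. For any other incorrect component, the move constructed above changes $G$ only inside that component. Its out-degrees remain at most $m-1\le d_{\rm out}$, by Lemma 1.

We thus have at least $w(x)/(d+1)$ moves into $\mathcal N^+(x)$ with distinct heads. Apply Lemma 2(i).

*Part (ii).* Let $(j,S)$ be a family with $|S|>k$. Take a member of $x$ realizing it, and let $A$ be the predecessors of $j$ in a topological ordering of that member. Then $S\ne T(j,A)$, so Condition 2(i) gives a move into $\mathcal N^+(x)$. Different families give different labels, and Lemma 2(i) applies.

*Part (iii).* Write $\Phi(x)=\sum_C\Phi_C$, where

$$\Phi_C=\psi(G^*[C])-\sum_{j\in C}\psi_j(S_j)=\psi(G^*[C])-\psi(G^*_\sigma[C])+\sum_{j\in C}g_j.$$

Correct components contribute zero. The sequence in (G3) from $G^*[C]$ to $G^*_\sigma[C]$ has at most $km$ additions, and each lowers the score by at most $\lambda$. For incorrect $C$, (B.2) therefore gives

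$$\Phi_C\le km\lambda+mK\Delta_C\le m(K+k\lambda/\tau)\Delta_C.$$

Sum over $C$ and apply Lemma 2(i). ∎

## C Proof of Theorem 2

### C.1 Two concentration events

Multiplying $X$ by a scalar changes neither score differences nor regression coefficients. We may therefore assume that the eigenvalues of $\Sigma^*$ lie in $[2,\nu/2]$. Let $\hat\beta^{j,U}$ be the vector of least squares coefficients of $X_j$ on $X_U$, and put $\xi^2=25\nu\lambda_0/n$. Consider two events.

**(E1)** Every principal submatrix of $X^\top X/n$ of order at most $2d+1$ has its eigenvalues in $[1,\nu]$.

**(E2)** $\|\hat\beta^{j,U}-\beta^{j,U}\|^2\le(1+|U\setminus C(j)|)\,\xi^2$ for all $j$ and all $U\not\ni j$ with $|U|\le2d$.

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+v$ of $\sqrt n$, except with probability at most $2e^{-v^2/2}$ (Davidson and Szarek, 2001). Take $v=\sqrt n/8$. By (B2), $\sqrt{2d+1}\le\sqrt n/8$, so (E1) fails with probability at most $2p^{2d+1}e^{-n/128}\le p^{-2}$.

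The population residual of $X_j$ on $X_U$ is independent of $X_U$. Hence $\|X_U(\hat\beta^{j,U}-\beta^{j,U})\|^2$ is distributed as $\omega\chi^2_{|U|}$ for some $\omega\le\nu$. The number of pairs $(j,U)$ with $|U|\le 2d$ and $|U\setminus C(j)|=z$ is at most

$$p\min\{p^{2d},\,2^{d^*}p^z\}\le e^{(z+3)\lambda_0}.$$

We use $\Pr(\chi_s^2>2s+3v)\le e^{-v}$ (Laurent and Massart, 2000, Lemma 1) with $v=(z+7)\lambda_0$. Outside an event of probability at most $(2d+1)e^{-4\lambda_0}\le p^{-2}$, each of these chi-squared variables is at most $25(1+z)\lambda_0$. Together with (E1), this implies (E2).

From now on assume both events, which hold together with probability at least $1-2p^{-2}$.

### C.2 Parts (i) and (ii)

Fix $j$ and write $r=r_j$. Schur complements inherit the eigenvalue bounds in (E1), so $r(W)\in[1,\nu]$ for $|W|\le2d$. Since $a\le n$, $\lambda\le n$ and $\nu\ge4$, part (i) follows.

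We repeatedly use the inequalities

$$(v-v')/\nu\le\log(v/v')\le v-v'\qquad\text{for }1\le v'\le v\le\nu.$$

For $l\in W$, the difference $r(W\setminus\{l\})-r(W)$ equals $(\hat\beta^{j,W}_l)^2$ times a sample conditional variance. Thus

$$r(W\setminus\{l\})-r(W)\le\nu(\hat\beta_l^{j,W})^2. \tag{C.1}$$

Suppose $|W|\le2d$ and $W\not\subseteq C(j)$. The population coefficients vanish outside $C(j)$. Averaging (E2) over those coordinates gives $l\in W\setminus C(j)$ with

$$r(W\setminus\{l\})-r(W)\le2\nu\xi^2. \tag{C.2}$$

By (B3),

$$n\xi^2\le\lambda/(16\nu^2). \tag{C.3}$$

The deletion in (C.2) therefore gains at least $\lambda-2n\nu\xi^2\ge\lambda/2$. This proves part (ii).

### C.3 Part (iii)

The three types of move are those used by Yang et al. (2016) and ZC. The case distinction below follows the forward–backward reasoning of Zhang (2011); compare also Das and Kempe (2011).

By (B4), $k\le d$. By (B5) and (C.3), $\beta_{\min}^2\ge256\nu^4\xi^2$. Fix $S,A,T$ as in Condition 2 and set

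$$U=S\cup T,\qquad I=T\setminus S,\qquad R=S\setminus T,\qquad \hat\beta=\hat\beta^{j,U},\qquad B=\|\hat\beta_I\|^2.$$

Since $T\subseteq U\subseteq A$, the vector $\beta=\beta^{j,U}$ has support $T$. Also $U\setminus C(j)\subseteq R$, so (E2) gives

$$\|\hat\beta-\beta\|^2\le(1+|R|)\xi^2. \tag{C.4}$$

*Deletions.* Let $S\subseteq W\subseteq U$. Then $\hat\beta^{j,W}=\hat\beta_W+h$, where $X_Wh$ is the projection of $X_{U\setminus W}\hat\beta_{U\setminus W}$ onto the columns of $X_W$. By (E1), $\|h\|^2\le\nu B$. Hence

$$\|\hat\beta^{j,W}_R\|^2\le2(1+|R|)\xi^2+2\nu B.$$

If $R\ne\emptyset$, averaging (C.1) gives $l\in R$ with

$$r(W\setminus\{l\})-r(W)\le4\nu\xi^2+2\nu^2B/|R|. \tag{C.5}$$

*Additions.* Let $V$ be the sample conditional covariance matrix of $X_I$ given $X_S$. Its eigenvalues lie in $[1,\nu]$, and

$$r(S)-r(S\cup\{i\})=(V\hat\beta_I)_i^2/V_{ii}\quad(i\in I),\qquad r(S)-r(U)=\hat\beta_I^\top V\hat\beta_I\le\nu B.$$

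If $I\ne\emptyset$, it follows that some $i\in I$ satisfies

$$u:=r(S)-r(S\cup\{i\})\ge B/(\nu|I|). \tag{C.6}$$

In all cases $r(T)\ge r(U)$, so

$$\psi_j(T)-\psi_j(S)\le d\lambda+a\nu B. \tag{C.7}$$

*Case 1: $I\ne\emptyset$ and $B\ge|I|\beta_{\min}^2/4$.* Take $i$ and $u$ from (C.6), and let $W=S\cup\{i\}$. Then $u\ge\beta_{\min}^2/(4\nu)$, which gives $u\ge64\nu^3\xi^2$ and $au/\nu\ge2\lambda$.

If $|S|<d$, take $S'=W$. The gain is at least $au/\nu-\lambda\ge au/(2\nu)$.

If $|S|=d$, some $l\in R$ has $r(W\setminus\{l\})-r(W)\le u/2$. To see this, use the two alternatives in (B4).

- If $d\ge d^*$, then $|W|\ge m$ and $j\notin W$. Thus $W\not\subseteq C(j)$, and (C.2) applies.
- If $d\ge9\nu^3k$, then $|R|\ge8\nu^3|I|$. By (C.6), both terms on the right of (C.5) are at most $u/4$.

The swap $S'=W\setminus\{l\}$ again gains at least $au/(2\nu)$.

In either situation the gain $g$ satisfies $g\ge au/(2\nu)\ge\lambda$. By (C.6) and (C.7),

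$$\psi_j(T)-\psi_j(S)\le dg+2\nu^3|I|g\le3\nu^3d\,g.$$

*Case 2: all remaining situations.* We claim that $R\ne\emptyset$ and $B\le2|R|\xi^2$. This is clear if $I=\emptyset$. Otherwise $\|\beta_I\|^2\ge|I|\beta_{\min}^2>4B$, so

$$\|\hat\beta_I-\beta_I\|^2\ge\|\beta_I\|^2/4\ge\max\{B,\ \beta_{\min}^2/4\}.$$

Since $\beta_{\min}^2/4>\xi^2$, the claim follows from (C.4).

Apply (C.5) with $W=S$. Deleting some $l\in R$ increases $r$ by at most $8\nu^2\xi^2$. By (C.3), its gain is $g\ge\lambda/2$. By (C.3) and (C.7),

$$\psi_j(T)-\psi_j(S)\le2d\lambda\le4dg\le3\nu^3d\,g.$$

No element of $T$ is deleted in either case, so Condition 2 holds. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

Work on the event of Theorem 2, with $\tau=\lambda/2$. Since $\log\bar N\le5\lambda_0\le\tau$, equation (3) gives $P(x,y)=1/\{2N(x)\}$ for $y\in\mathcal N^+(x)$. Let $Q$ equal $P$ on these pairs and zero elsewhere.

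By Lemmas 2 and 3(i), the first two parts of Condition 1 hold with

$$q=1/(2\bar N),\qquad M=\bar N/2,\qquad L=\log(8\bar N^2)\le13\lambda_0\le\tau/2.$$

Theorem 1 gives $1-\pi(x^*)\le\bar N^2e^{-\tau}\le p^{-2}$. Moreover,

$$D(x)\ge\frac1{4N(x)}\sum_{y\in\mathcal N^+(x)}\Delta(x,y). \tag{D.1}$$

Correct components contribute nothing to the deficit, so Theorem 2(i) gives

$$\Phi(x)\le\min\{p,\ m\,w(x)\}\,\Lambda.$$

Thus $\log(1/\pi_{\min})\le p\Lambda+1$, and the logarithm in Theorem 1 is $O(\log(np))$. It remains to find $\rho$.

*Part (i).* Since $K+k\lambda/\tau\le4\nu^3d$, Lemma 3(iii) and (D.1) yield

$$D(x)\ge\frac{\Phi(x)}{32\nu^3md\,N(x)}. \tag{D.2}$$

Using $N(x)\le\bar N$ proves the bound involving $2^d$. For the bound involving $2^k$, we distinguish two kinds of state.

If $b(x)\le(k+1)p$, Lemma 2(iii) gives $N(x)\le12d^22^kp^2$, and we use (D.2).

If $b(x)>(k+1)p$, the same lemma gives $N(x)\le3(d+1)p2^kb(x)$. Lemma 3(ii) and (D.1) then imply

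$$D(x)\ge\frac{\lambda}{48(d+1)2^kp}\ge\frac{\lambda\,\Phi(x)}{48(d+1)2^kp^2\Lambda}.$$

Since $\lambda\le n$, both kinds of state satisfy Condition 1(iii) with $\rho^{-1}=O(\nu^3md^32^kp^2n/\lambda)$.

*Part (ii).* By Lemma 3(i) and (D.1),

$$D(x)\ge\frac{\lambda\,w(x)}{16(d+1)\bar N}\ge\frac{\lambda\,\Phi(x)}{16(d+1)\bar Nm\Lambda}.$$

Theorem 1 completes the proof of both parts. ∎

### D.2 Proof of Theorem 4

An out-degree constraint can block a move of very large gain, so the available moves may recover only a small part of the deficit. We avoid this by shrinking all large score gaps, which changes the transition matrix very little.

Work on the event that Condition 2(i) holds with $\tau=t\log p$. We have $\tau\le c_2\log p\le\lambda\le(c_2+1)\log p$. Put $J=3^{\binom m2}$. By Lemma 1 and (1),

$$\log_2J\le0.8\,d^*(d^*+1)\le(d^*)^2+1\le d_{\rm out}.$$

Hence $2^dJ\le p^{t_0}$, which proves the second inequality of the theorem. For large $p$, we also have $\log(8\bar N)\le\tau-\frac12\log p$.

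*Step 1: separating the components.* For $|S|\le d$, let $h_j(S)=\psi_j(S\cap C(j))-\psi_j(S)$. Put $T=T(j,S)$ and suppose $T\subseteq W\subseteq S$. Repeated use of Condition 2(i) with $A=S$ leads from $W$ to $T$ by improving deletions. Hence

$$\psi_j(T)-d\lambda\le\psi_j(W)\le\psi_j(T).$$

Taking $W=S$ and $W=S\cap C(j)$ shows that $|h_j(S)|\le d\lambda$.

For $G\in x$, define $\phi_C(x)=\psi(G^*[C])-\psi(G[C])$. By (G1), this does not depend on the choice of $G$. It takes at most $J$ values, including zero. For every $G\in x$,

$$\Phi(x)=\sum_C\phi_C(x)+\sum_jh_j({\rm Pa}_j(G)). \tag{D.3}$$

*Step 2: shrinking the gaps.* Let $\Gamma=(2d+4)\lambda$. List the values of $\phi_C$ in increasing order. Shorten every gap between consecutive values that exceeds $\Gamma$ to exactly $\Gamma$, keeping zero fixed, and call the resulting function $\tilde\phi_C$. Define

$$\tilde\Phi=\Phi+\sum_C(\tilde\phi_C-\phi_C),\qquad \tilde\pi\propto e^{-\tilde\Phi}.$$

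Let $\tilde\Delta$ and $\tilde P$ be the gain and the kernel (3) for $\tilde\pi$. Correct components contribute zero to (D.3) with $G=G_x$, before and after this modification. Since $m\le J$,

$$\tilde\Phi(x)\le w(x)(J\Gamma+md\lambda)\le2w(x)J\Gamma. \tag{D.4}$$

A move with head $j$ affects only the terms $\phi_{C(j)}$ and $h_j$ in (D.3), and the latter changes by at most $2d\lambda$. If the move crosses no shortened gap, then $\Delta=\tilde\Delta$. Otherwise $\Delta$ and $\tilde\Delta$ have the same sign, and both have absolute value at least $4\lambda$.

Consequently, $\tilde\Delta(x,y)\ge\tau$ for all $y\in\mathcal N^+(x)$. Also, by (3), corresponding off-diagonal entries of $P$ and $\tilde P$ are either equal or both at most $e^{-4\lambda}$. Thus

$$\max_x\|P(x,\cdot)-\tilde P(x,\cdot)\|_{\rm TV}\le\bar Ne^{-4\lambda}\le e^{-3\lambda}. \tag{D.5}$$

*Step 3: mixing of the modified chain.* Let $Q(x,y)=\mathbf 1\{y\in\mathcal N^+(x)\}/(2\bar N)$. For both chains, Condition 1(i) and (ii) hold with $q=1/(2\bar N)$, $M=1/2$ and $L=\log(8\bar N)$. Therefore $\pi(x^*)$ and $\tilde\pi(x^*)$ are both at least $1-p^{-1/2}$.

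For $\tilde P$, Lemma 3(i) and (D.4) give

$$D(x)\ge\frac{w(x)\log p}{8(d+1)\bar N}\ge\frac{\log p}{16(d+1)\bar NJ\Gamma}\,\tilde\Phi(x).$$

Since $\log(1/\tilde\pi_{\min})\le2pJ\Gamma+1$, Theorem 1 bounds the mixing time of $\tilde P$ by

$$\tilde T=O\{c_2d^42^dJp^2\log(c_2p)\},$$

with a constant depending only on $t_0$.

*Step 4: comparison.* After $3\tilde T$ steps, the modified chain is within $1/8$ of $\tilde\pi$ in total variation (Levin and Peres, 2017, Section 4.5). For large $p$, we have $3\tilde T\le c_2^2p^{t_0+3}\le e^{2\lambda}$. By (D.5), for every $x$,

$$\|P^{3\tilde T}(x,\cdot)-\pi\|_{\rm TV}\le e^{-\lambda}+1/8+p^{-1/2}\le1/4.$$

Hence $T_{\rm mix}\le3\tilde T$. ∎

### D.3 Proof of Theorem 5

At time $s=T_{\rm mix}$, we have $P^s(x,x^*)\ge1/2$ for every $x$.

*Part (i).* Every skeleton in $\Theta$ has degree at most $d+d_{\rm out}$, so each node has at most $2^{d+d_{\rm out}}$ parent sets within a class. By Lemma 2, the probability that a step inserts a given skeleton edge, by addition or swap, is at most

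$$\eta=(d+1)2^{d+d_{\rm out}+1}\Big/\binom p2.$$

The same bound holds for a deletion move that removes a given edge. We choose the initial state according to the size of $G^*$.

- If $G^*$ has at least $\sqrt p$ edges, start at the empty graph. Let $Z_s$ count the edges of the true skeleton that have not appeared by time $s$.
- Otherwise, start at a matching with $\lfloor p/2\rfloor$ edges. Let $Z_s$ be the smallest edge count seen by time $s$.

In both cases $Z_s$ either stays fixed or decreases by one, the latter with conditional probability at most $\eta Z_s$. Hence

$$E\Big[\frac1{Z_{s+1}+1}\,\Big|\,\text{past}\Big]\le\frac{1+\eta}{Z_s+1}.$$

Being at $x^*$ requires $(Z_s+1)/(Z_0+1)\le4/\sqrt p$. Markov's inequality therefore gives $P^s(x,x^*)\le4e^{\eta s}/\sqrt p$. It follows that $T_{\rm mix}\ge\eta^{-1}\log(\sqrt p/8)$.

*Part (ii).* Here $m=k+1\le p/6$. A move from $x^*$ to a neighbor $y$ touches at most two blocks. All other blocks remain isolated complete graphs in $y$.

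Choose a node $j$ in an untouched block, any of its $2^k$ possible parent sets in that block, and a new parent in another untouched block. Each choice is a valid addition from $y$. By Lemma 2(i),

$$N(y)\ge\tfrac12(p-2m)(p-3m)2^k\ge2^kp^2/6.$$

Thus $P(y,x^*)\le3/(2^kp^2)$ for all $y\ne x^*$. For $x\ne x^*$, a union bound gives $P^s(x,x^*)\le3s/(2^kp^2)$, which proves the claim. ∎

### D.4 Proof of Theorem 6

We combine a standard path argument within components with tensorization of the variance. Work on the event of Theorem 2. For $f:\Theta\to\mathbb R$, define

$$\mathcal D(f)=\sum_{\{x,y\}}\min\{\pi(x),\pi(y)\}\,\{f(x)-f(y)\}^2,$$

where the sum runs over unordered pairs of neighbors in $\Theta$. By (3), the Dirichlet form of $P$ is at least $\mathcal D(f)/(2\bar N)$.

Let $\Theta_0$ consist of the classes with no edge joining two components. Since $d,d_{\rm out}\ge m-1$, we have $\Theta_0=\prod_C\Theta_C$, where $\Theta_C$ is the set of all equivalence classes on $C$. The conditional posterior $\pi(\cdot\mid\Theta_0)$ is a product of measures $\pi_C$.

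Put $\ell=\binom m2$. From any $z\in\Theta_C$, at most $\ell$ additions lead to the class $o$ of complete DAGs on $C$. Every state on this path has probability at least $e^{-\lambda\ell}\pi_C(z)$. For a function $f$ on $\Theta_C$, the Cauchy–Schwarz inequality gives

$$\pi_C(z)\{f(z)-f(o)\}^2\le\ell e^{\lambda\ell}\mathcal D_C(f),$$

where $\mathcal D_C$ is the analogue of $\mathcal D$ for $\pi_C$. Summing over at most $3^\ell$ states yields ${\rm Var}_{\pi_C}(f)\le A_0\mathcal D_C(f)$, with $A_0=\ell(3e^\lambda)^\ell$.

Now let $f$ be a function on $\Theta$, centered to have mean zero under $\pi(\cdot\mid\Theta_0)$. Under a product measure, the variance is at most the sum of the expected coordinatewise variances. Therefore

$$\sum_{x\in\Theta_0}\pi(x)f(x)^2\le A_0\mathcal D(f).$$

For each $x\notin\Theta_0$, Theorem 2(ii) gives a deletion from $G_x$ leading to some $x^-\in\Theta$ with $\pi(x)\le e^{-\lambda/2}\pi(x^-)$. The pairs $\{x,x^-\}$ are distinct, and each state has at most $\bar N$ preimages under $x\mapsto x^-$. Using $f(x)^2\le2\{f(x)-f(x^-)\}^2+2f(x^-)^2$, we obtain

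$$\sum_{x\notin\Theta_0}\pi(x)f(x)^2\le2\mathcal D(f)+2\bar Ne^{-\lambda/2}E_\pi f^2\le2\mathcal D(f)+\tfrac12E_\pi f^2.$$

Adding the last two displays gives ${\rm Var}_\pi(f)\le2(A_0+2)\mathcal D(f)$. The inverse spectral gap is thus at most $4\bar N(A_0+2)$.

A lazy reversible chain satisfies $T_{\rm mix}\le\lceil{\rm Gap}^{-1}\log(4/\pi_{\min})\rceil$ (Levin and Peres, 2017, Chapter 12). Finally, $|\Theta|\le p^{dp}$, so Theorem 2(i) and (B2) give

$$\log(1/\pi_{\min})\le p\Lambda+pd\log p\le3pdn\log\nu.$$

This proves the stated bound. It is polynomial when $m$ is bounded and $\lambda=O(\log p)$, because $d\le\lambda_0\le\lambda$. ∎
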